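# Order of Convergence of the Targeting Filter for Stochastic Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The targeting method of Rathinam and Yu is a particle filter for reaction networks observed exactly in time snapshots. It draws the counts of certain "free" reactions from Poisson distributions and solves for the remaining counts. We ask whether the wiring of the network, and the choice of free reactions, can change its order of convergence. For every mass action network we identify the order by a combinatorial formula whose value is independent of the rate constants, the time span and the proposal intensities. For first order networks the error with $N_s$ particles is $N_s^{-1/\max(2,\ell)+o(1)}$, where in the open monomolecular case $\ell$ is the largest number of free reactions on a pathway. One network can have order $1/2$ or $1/n$ depending on which reactions are free. The standard gene expression and Lotka–Volterra models have order zero. We also characterize the best choice of free reactions in fully observed acyclic monomolecular networks, and give a modification with bounded weights for all first order networks without autocatalysis.

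## 1 Introduction

Gene expression, epidemics and predator prey dynamics are commonly modeled by stochastic reaction networks. In these models a vector $Z(t)$ of copy numbers jumps whenever one of finitely many channels fires. When some copy numbers are measured exactly at a time $T$, a forward simulation rarely reproduces the measurement. The *targeting method* of Rathinam and Yu [1] avoids this difficulty. It declares some channels *free* and the others *slaved*, and draws the free counts from Poisson distributions. It then solves for the slaved counts so that the observation is met, and places the firing times by Poisson interpolation. An importance weight corrects for the proposal.

In this paper we ask whether the order of convergence of this method depends on the wiring of the network and on which channels are free. The experiments in [1] show an error of order $N_s^{-1/2}$ in the number $N_s$ of particles, and only a modest effect of the choice of free channels. A proof of the rate and the optimal choice of channels are left there as separate open problems. We show that the second governs the first.

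The general theory of importance sampling bounds the error in terms of moments of the weight. A finite second moment gives the usual rate [5, 6]. Deligiannidis, Jacob, Khribch and Wang [7, Proposition 2.1] obtain the upper bound $N_s^{-(1-1/\beta)}$ for a bounded test function when the weight has a moment of order $\beta\in(1,2)$. These results take the moments as a hypothesis. For Gaussian proposals, conditions for the existence of moments were given by Pitt, Tran, Scharth and Kohn [8].

For reaction networks, Golightly and Sherlock [2] construct proposals from Gaussian approximations, and Corstanje and van der Meulen [3] prove absolute continuity for a class of guided proposals. Wang and Rathinam [4] give sufficient conditions for the validity of the Girsanov method in sensitivity analysis. We are not aware of earlier work that finds the critical moment or the exact order of a reaction network bridge sampler from the structure of the network.

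We find both for the targeting method, with matching upper and lower bounds. The rate $N_s^{-1/2}$ holds whenever the state space is finite, as it is in all the examples of [1]. It fails for some of the simplest open networks, and resampling does not repair the failure. The analysis of first order networks borrows the hook length formula for forests [9], generating functions for increasing trees [10], and the pumping argument of Parikh [11]. The remedy we propose follows the classical advice to use a proposal with heavier tails [5, 12].

Section 2 recalls the algorithm and states the problem. Section 3 presents the formulas for the order, and Section 4 applies them to three networks. Section 5 examines the choices available to the user, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 Reaction Networks and the Convergence Problem

We consider $n$ species and $m$ channels with stoichiometric vectors $\nu_j$ and mass action propensities
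$$a_j(z)=c_j\prod_{i=1}^n z_i(z_i-1)\cdots(z_i-r_{ij}+1),\qquad c_j>0,$$
where $r_{ij}$ is the number of reactant molecules of species $i$ in channel $j$. We put $a_0=\sum_j a_j$.

Write $Z=(X,Y)$, where $Y$ is the observed part, which may be all of $Z$. The initial state $z_0=(x_0,y_0)$ is deterministic. Let $O$ be the event that finitely many reactions occur in $[0,T]$ and $Y(T)=y$. We assume $P(O)>0$. We fix $t\in(0,T]$ and assume that
$$\pi(z)=P\{Z(t)=z\mid O\}$$
is not a point mass.

Let $\nu''$ be the matrix formed by the observed components of the $\nu_j$. The slaved channels may be any set whose columns form a basis of the column space of $\nu''$. After dependent rows are deleted and the free channels are listed first, $\nu''=[A\ B]$ with $B$ invertible. We fix intensities $\lambda_j$ on $[0,T]$, bounded above and away from zero, and put $M_j=\int_0^T\lambda_j$. A particle $\tilde Z$ is generated in two steps [1].

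1. Draw independent Poisson counts $K'$, with means $M_j$, for the free channels. Set
$$K''=B^{-1}(y-y_0-AK'),\tag{1}$$
and repeat until $K''$ is a nonnegative integer vector.
2. Give channel $j$ exactly $K_j$ independent firing times with density $\lambda_j/M_j$.

If channels $j_1,\dots,j_k$ fire at times $t_1<\dots<t_k$, the weight is the product of the Poisson weight and the Girsanov weight:
$$W=\prod_{j\text{ slaved}}\frac{e^{-M_j}M_j^{K_j}}{K_j!}\ \prod_{i=1}^k\frac{a_{j_i}(\tilde Z(t_i-))}{\lambda_{j_i}(t_i)}\ \exp\Big(\sum_jM_j-\int_0^Ta_0(\tilde Z(s))\,ds\Big).$$
It is zero if some channel fires while its propensity is zero.

The estimate $\hat\pi$ is the normalized weighted empirical distribution of $\tilde Z(t)$ over $N_s$ independent particles. If all weights vanish, we set $\hat\pi=\delta_{z_0}$. As in [1], the error is
$$\mathrm{TVE}(N_s)=\mathbb E\|\hat\pi-\pi\|,\qquad \|\mu\|=\sum_z|\mu(z)|.$$
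The *order of convergence* is the supremum of all $\alpha$ for which $\mathrm{TVE}(N_s)=O(N_s^{-\alpha})$. Our problem is to compute it.

## 3 The Order of Convergence

Section 3.1 gives a variational formula valid for every network. Sections 3.2 and 3.3 evaluate it for first order and monomolecular networks.

### 3.1 General Networks

A *word* $w=(j_1,\dots,j_k)$ is a sequence of channels. It visits the states $\zeta_0=z_0$ and $\zeta_i=\zeta_{i-1}+\nu_{j_i}$. We call it *admissible* if every $a_{j_i}(\zeta_{i-1})$ is positive and the observed part of $\zeta_k$ is $y$. Let $f(w)$ be its number of free letters, and define
$$u(w)=\sum_{i=1}^k\log\frac{a_0(\zeta_{i-1})+k}{a_{j_i}(\zeta_{i-1})},\qquad v_0(w)=\sum_{i=1}^k\log\frac{a_0(\zeta_{i-1})+k}{k},$$
$$v(w)=f(w)\log k+v_0(w).$$
Each admissible word carries a set of paths which, up to factors $e^{O(k)}$, has probability $e^{-u}$ under the network and $e^{-v}$ under the proposal. The term $f\log k$ is the cost of drawing the counts in Step 1. The term $v_0$ is the cost of crowding the firing times in Step 2. We set
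$$\gamma=\liminf_{k\to\infty}\ \min_{w\text{ admissible of length }k}\ \frac{u(w)}{v(w)},$$
with $\min\emptyset=\infty$.

**Theorem 1.** *For every mass action network the following hold.*

*(a) The number $\gamma$ does not depend on the rate constants, on $T$ or $t$, or on the intensities.*

*(b) For $\beta>1$, the moment $\mathbb EW^\beta$ is finite if $1-1/\beta<\gamma$ and infinite if $1-1/\beta>\gamma$.*

*(c) The order of convergence is $\min(\gamma,1/2)$. If $\gamma>1/2$, then $\mathrm{TVE}(N_s)\asymp N_s^{-1/2}$.*

If only finitely many states are reachable, then $u=k\log k+O(k)$ and $v\le k\log k+O(1)$. Hence $\gamma\ge1$, which proves the rate observed in [1]. If instead $\gamma<1/2$, then $\mathbb EW^2=\infty$. By the law of large numbers, the effective sample fraction $(\sum_i W^{(i)})^2/(N_s\sum_i (W^{(i)})^2)$ then tends to zero almost surely.

### 3.2 First Order Networks

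A network is *first order* if each channel has at most one reactant molecule. The products are arbitrary. We add an unobserved dummy species $S_0$ with one copy, and regard it as a catalyst of every channel without reactants. Each reaction then consumes exactly one molecule, a catalyst being consumed and produced anew.

A *family tree* is a finite rooted tree of molecules. Each vertex is either a *survivor*, which has no children, or is consumed by a specified channel. In the second case its children are the products of that channel, in a fixed order. A *history* consists of one family tree for each initial molecule. It is *admissible* if its survivors of the observed species are counted by $y$.

Let $S$ be a species that occurs in some admissible history. A *pump* $\Pi$ at $S$ is a family tree with the following properties:

- its root is of species $S$;
- it has a marked survivor of species $S$, different from the root;
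- no other survivor belongs to an observed species.

A pump can therefore be repeated without changing the observation. The path from the root to the marked survivor is its *spine*. Let $s(\Pi)\ge1$ be the number of reactions on the spine, and let $f(\Pi)$ be the number of free reactions in the whole pump. Define
$$\ell=\sup_\Pi\frac{f(\Pi)}{s(\Pi)},$$
with $\ell=0$ if there is no pump.

**Theorem 2.** *For a first order network, $\gamma=1/\ell$ and*
$$\mathrm{TVE}(N_s)=N_s^{-1/\max(2,\ell)+o(1)}.$$
*If $0<\ell<\infty$, the supremum is attained, so $\ell$ is rational.*

### 3.3 Monomolecular Networks

Suppose that every channel has the form $\varnothing\to S_i$, $S_i\to S_j$ or $S_i\to\varnothing$. A *pathway* is a sequence of reactions that one molecule can undergo, beginning with an inflow and ending with an outflow or in an unobserved species.

**Corollary 1.** *If there is a pathway, then $\ell$ is the supremum of the number of free reactions on a pathway, counted with multiplicity.*

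Indeed, a pump at $S_0$ consists of $s$ pathways, and any other pump has $f\le s$. Every pathway contains a free reaction, because its count vector $\kappa\neq0$ satisfies $\kappa''=-B^{-1}A\kappa'$.

## 4 Examples

In these examples $0<t<T$, and all rate constants and intensities are arbitrary.

### 4.1 Example 1: Maturation chain

Consider
$$\varnothing\to S_1\to S_2\to\cdots\to S_n,\qquad S_i\to\varnothing\quad(1\le i\le n),$$
with $n\ge3$ and all species observed. If the degradations are the free channels, every pathway has one free reaction. Then all moments of $W$ are finite and $\mathrm{TVE}\asymp N_s^{-1/2}$. If the degradations are the slaved channels, then $\ell=n$ and
$$\mathrm{TVE}=N_s^{-1/n+o(1)}.$$

### 4.2 Example 2: Gene expression

Consider mRNA $S_1$ and protein $S_2$, with
$$\varnothing\to S_1,\qquad S_1\to S_1+S_2,\qquad S_1\to\varnothing,\qquad S_2\to\varnothing .$$
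Transcribe one mRNA, translate it $r$ times, and degrade everything produced. This is a pump at $S_0$ with $s=1$ and $2r+2$ reactions. Since $\kappa''=-B^{-1}A\kappa'$, its number of free reactions tends to infinity with $r$. Thus $\ell=\infty$ and $\mathrm{TVE}=N_s^{-o(1)}$, whichever species are observed and whichever channels are free.

### 4.3 Example 3: Lotka–Volterra model

Consider
$$S_1\to2S_1,\qquad S_1+S_2\to2S_2,\qquad S_2\to\varnothing,$$
with both initial copy numbers positive. The word $1^r2^r3^r$ returns to $z_0$. Append a fixed admissible word to it, and call the result $w_r$.

In the first and third blocks $a_0=O(r)$, and the product of the propensities that fire is at least $r!\,e^{-O(r)}$. These blocks contribute $O(r)$ to both $u$ and $v_0$, as does the appended word. At the $i$th step of the second block,
$$c_2r\le c_2\,i(r-i+1)\le a_2=O(r^2),\qquad a_0+k=a_2+O(r)=O(a_2).$$
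Since $\prod_i i(r-i+1)=(r!)^2$, we obtain
$$u(w_r)=O(r),\qquad v_0(w_r)=r\log r+O(r).\tag{2}$$
Thus $\gamma=0$ for every observation and every choice of free channels.

## 5 Choices within the Algorithm

### 5.1 Choice of free reaction channels

Consider a fully observed monomolecular network in which every species lies on a pathway and no molecule can revisit a species. Draw it as an acyclic directed graph, with the inflows leaving a vertex *in* and the outflows entering a vertex *out*. Let $\ell^*$ be the minimum of $\ell$ over all choices of slaved channels. The best attainable order is $1/\max(2,\ell^*)$.

Call a species a *junction* if there are at least two paths from *in* to it and at least two paths from it to *out*. The word "forest" below refers to the graph with directions ignored.

**Theorem 3.**

*(a) For an integer $L\ge1$, we have $\ell^*\le L$ if and only if the vertices have a labeling $d$ with values in $\{0,\dots,L\}$ such that $d(\mathrm{in})=0$, $d(\mathrm{out})=L$, $d$ is nondecreasing along edges, and each level set of $d$ induces a forest.*

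*(b) Order $1/2$ is attainable if and only if the junctions induce a forest.*

*(c) Deciding whether an order of at least $1/3$ is attainable is NP-complete.*

### 5.2 Resampling

Resampling during Step 2 is used in [1] to control the weights. As long as offspring inherit the total counts of their parents, it creates no new count vectors, and the following bound applies.

**Proposition 1.** *Consider a first order network with $\ell>0$. Let $\hat\rho$ be any random probability distribution supported on the $N_s$ count vectors produced by Step 1. Let $\rho$ be the conditional law of the reaction counts on $[0,T]$ given $O$. Then*
$$\mathbb E\|\hat\rho-\rho\|\ge N_s^{-1/\ell-o(1)}.$$

### 5.3 Tuning the intensities at large copy numbers

Theorems 1 and 2 keep the intensities fixed, and their lower bounds come from very long words. At large copy numbers a similar loss is caused by ordinary Gaussian fluctuations, and no tuning removes it.

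Take Example 1 with $z_0=0$, inflow rate $\Lambda$, and the degradations slaved. Let $\Lambda\mu_i$ be the mean of $Z_i(T)$, and let $\Lambda\mu_i'$ be the mean number of degradations of $S_i$ in $[0,T]$. Let $\Lambda\to\infty$ with $y/\Lambda\to\mu$. The total number $\Sigma$ of free reactions has limiting conditional Fano factor (variance over mean)
$$F=\frac{\sum_i i^2\mu_i'}{\sum_i i(\mu_i+\mu_i')}.$$
This is close to $n$ when $T$ is large and most molecules reach $S_n$.

**Proposition 2.** *Suppose that Step 1 makes $N_s$ draws in all, rejected ones included. The intensities may be any function of $\Lambda$, $y$ and $N_s$. Let $e(\Lambda,N_s)$ be the expected Kolmogorov distance between the conditional law of $\Sigma$ and any estimate supported on the drawn values. Then*
$$\liminf_{\Lambda\to\infty}e(\Lambda,N_s)\ge N_s^{-1/F-o(1)}\qquad(N_s\to\infty).$$

### 5.4 Replacing the Poisson counts

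One may draw the counts from another distribution and adjust the weight accordingly. A simple option is to make each free count geometric with mean $M_j$. This amounts to multiplying each free intensity by an independent unit exponential variable. Every particle still meets the observation.

Call a first order network *autocatalytic* if some channel has two products, counted with multiplicity, each of which is, or can give rise to, the reactant species.

**Theorem 4.**

*(a) For a first order network that is not autocatalytic, geometric free counts give bounded weights and $\mathrm{TVE}\asymp N_s^{-1/2}$, for every choice of free channels.*

*(b) For Example 3, the order is zero for every fixed distribution of the counts that gives positive mass to the count vector of each admissible word.*

Part (a) repairs Examples 1 and 2. Part (b) shows that in Example 3 the obstruction lies in the Poisson interpolation itself.

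## 6 Conclusion

The order of convergence of the targeting method is determined by the wiring of the network, the initial state, the observation and the free channels. The results suggest choosing slaved channels so that no pathway contains many free ones, and using geometric counts for open first order networks.

These statements are asymptotic and concern a single snapshot. The $o(1)$ terms supplied by the proofs decay slowly, so they do not predict the error at a given moderate sample size. We have not decided whether the critical moment in Theorem 1(b) is finite. Nor do we have an algorithm that evaluates $\gamma$ for arbitrary networks of higher order.

## Appendix A: Rigorous Treatment of the Order of Convergence

We write $N=N_s$. For an admissible word, $k$ denotes its length and $\kappa$ its count vector. Implied constants may depend on all the fixed data, but not on the word. We repeatedly use
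$$k^je^{-k}\le j!\le k^j\qquad(0\le j\le k).\tag{3}$$
By (1), $k=O(1+f(w))$. Hence there is $c>0$ such that all sufficiently long admissible words satisfy
$$v(w)\ge f(w)\log k\ge ck\log k.\tag{4}$$

### A.1: The weight along a word

A path is a word together with firing times $0<t_1<\dots<t_k<T$. Write $\mathcal A=\int_0^Ta_0\,ds$ along the path. With respect to Lebesgue measure on the firing times, the network has density
$$p=e^{-\mathcal A}\prod_ia_{j_i}(\zeta_{i-1})=k^ke^{v_0-u-\mathcal A}.$$
Let $g$ be the probability mass function of the proposed counts. We allow it to be arbitrary, as in Theorem 4(b). By (3), the proposal $Q$ has density
$$q=g(\kappa)\prod_j\kappa_j!\prod_i\frac{\lambda_{j_i}(t_i)}{M_{j_i}}=g(\kappa)\,k^ke^{O(k)}.$$
The normalized weight $\bar W=p/(P(O)q)$, taken to be zero on inadmissible words, has mean one. On an admissible word,
$$\bar W=g(\kappa)^{-1}e^{v_0-u-\mathcal A+O(k)}.\tag{5}$$
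For the targeting method, $g(\kappa)$ is a constant times $\prod_{j\text{ free}}M_j^{\kappa_j}/\kappa_j!$. Therefore $W$ is a constant multiple of $\bar W$, and
$$g(\kappa)=k^{-f(w)}e^{O(k)}.\tag{6}$$

**Lemma 1.** *Let $w$ be admissible, with $k\ge1$. There is a set $\Gamma_w$ of firing times of volume $k^{-k}e^{-v_0+O(k)}$ on which $\mathcal A=O(k)$. For fixed $\beta\ge1$, the integral of $e^{-\beta\mathcal A}$ over all firing times is also $k^{-k}e^{-v_0+O(k)}$.*

**Proof.** Let $\tau_0,\dots,\tau_k$ be the holding times in $\zeta_0,\dots,\zeta_k$. They sum to $T$, and any $k$ of them are coordinates with unit Jacobian. Define $\Gamma_w$ by
$$0<\tau_i<\frac{T}{a_0(\zeta_i)+k},\qquad i=1,\dots,k.$$
These times sum to less than $T$, and the remaining time is spent in $z_0$. Hence $\mathcal A\le(a_0(z_0)+k)T$ on $\Gamma_w$. The volume of $\Gamma_w$ is
$$T^kk^{-k}e^{-v_0}\,\frac{a_0(\zeta_0)+k}{a_0(\zeta_k)+k}.$$
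The last factor is $e^{O(k)}$, because $a_0$ is a polynomial and $\zeta_k=O(k)$. This proves the first assertion and the lower bound in the second.

For the upper bound, use
$$e^{-\beta\mathcal A}\le e^{kT}\prod_{i=0}^{k-1}e^{-(a_0(\zeta_i)+k)\tau_i}$$
and integrate each of these $\tau_i$ over $(0,\infty)$. ∎

Combining Lemma 1 with (5) gives, for any $g$,
$$Q(\Gamma_w)=g(\kappa)e^{-v_0+O(k)},\qquad \bar W\,Q(\Gamma_w)=e^{-u+O(k)}\ \text{ on }\Gamma_w.\tag{7}$$
For the targeting method, (6) then gives
$$Q(\Gamma_w)=e^{-v+O(k)},\qquad \mathbb E[\bar W^\beta;w]=e^{(\beta-1)v-\beta u+O(k)},\tag{8}$$
where the expectation is restricted to paths with word $w$.

### A.2: From weights to errors

Lemmas 2 and 3 hold for any $g$. The first uses the von Bahr–Esseen inequality [13], as in [7]. This inequality states that independent centered variables satisfy $\mathbb E|\sum\xi_i|^\beta\le2\sum\mathbb E|\xi_i|^\beta$ for $1\le\beta\le2$.

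**Lemma 2.** *For $1<\beta\le2$,*
$$\mathrm{TVE}(N)\le8N^{1/\beta-1}\sum_w(k+1)\,\mathbb E[\bar W^\beta;w]^{1/\beta}.$$
*If $\mathbb E\bar W^2<\infty$, then $\liminf\sqrt N\,\mathrm{TVE}(N)>0$.*

**Proof.** Let $\tilde\pi=N^{-1}\sum_i\bar W^{(i)}\delta_{\tilde Z^{(i)}(t)}$, which has mean $\pi$. We have
$$\|\hat\pi-\tilde\pi\|=\big|1-\|\tilde\pi\|\big|\le\|\tilde\pi-\pi\|,$$
so $\|\hat\pi-\pi\|\le2\|\tilde\pi-\pi\|$. The von Bahr–Esseen inequality gives
$$\mathbb E|\tilde\pi(z)-\pi(z)|\le4N^{1/\beta-1}\,\mathbb E[\bar W^\beta;\tilde Z(t)=z]^{1/\beta}.$$
Split the last expectation over words and use the subadditivity of $x^{1/\beta}$. A word visits at most $k+1$ states, so summing over $z$ gives the first claim.

For the second, choose $z$ with $0<\pi(z)<1$. By the central limit theorem, $\sqrt N(\hat\pi(z)-\pi(z))$ has a normal limit with variance $\mathbb E[\bar W^2(1_{\{\tilde Z(t)=z\}}-\pi(z))^2]>0$. Fatou's lemma finishes the proof. ∎

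**Lemma 3.** *Let $\theta=1-\max_z\pi(z)>0$ and $N\ge2$. Suppose that $Q(\Gamma)=\eta\le1/(2N)$ and that $\bar W\ge\omega>0$ on $\Gamma$. Then*
$$\mathrm{TVE}(N)\ge\frac\theta3\,\frac{N\eta\,\omega}{\omega+4N}-\frac1N.$$

**Proof.** Let $\sigma$ be the first particle's share of the total weight, with $\sigma=0$ if all weights vanish. Let $\hat\pi^-$ be the estimate formed from the other particles. Then
$$\hat\pi=(1-\sigma)\hat\pi^-+\sigma\delta_{\tilde Z^{(1)}(t)}.$$
Put $\Delta=\|\hat\pi-\pi\|$ and $\Delta^-=\|\hat\pi^--\pi\|$. Every point mass is at distance at least $2\theta$ from $\pi$, so
$$\Delta\ge2\theta\sigma-\Delta^-,\qquad \Delta^-\le\Delta+2\sigma.$$
By symmetry $\mathbb E\sigma\le1/N$. Hence $\mathbb E\Delta^-\le\mathrm{TVE}(N)+2/N$.

Let $\mathcal E$ be the event that the first particle is the only one in $\Gamma$. Symmetry, together with the independence of $\Delta^-$ from the first particle, gives
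$$\mathrm{TVE}(N)\ge N\,\mathbb E[\Delta;\mathcal E]\ge2\theta N\,\mathbb E[\sigma;\mathcal E]-N\eta\,\mathbb E\Delta^-.$$
By the union bound and Markov's inequality, with probability at least $1-\frac12-\frac14$ the other particles avoid $\Gamma$ and have total weight at most $4N$. Thus
$$\mathbb E[\sigma;\mathcal E]\ge\frac\eta4\,\frac\omega{\omega+4N}.$$
Substituting and using $N\eta\le1/2$, we obtain
$$\frac32\,\mathrm{TVE}(N)\ge\frac\theta2\,\frac{N\eta\,\omega}{\omega+4N}-\frac1N,$$
which implies the claim. ∎

**Proposition 3.** *For the targeting method, let $w_r$ be admissible words whose lengths tend to infinity, with $\limsup u(w_r)/v(w_r)\le\alpha<1$. Then $\mathrm{TVE}(N)\ge N^{-\alpha-o(1)}$ along a sequence $N\to\infty$. If also $v(w_{r+1})/v(w_r)\to1$, this holds along all $N$.*

**Proof.** Put $\eta_r=Q(\Gamma_{w_r})$. By (4), (7) and (8), we have $\log(1/\eta_r)\sim v(w_r)$, and $\bar W\ge\eta_r^{-(1-\alpha-o(1))}$ on $\Gamma_{w_r}$. Lemma 3 therefore gives the claim whenever $N\eta_r\le1/2$ and $\log(1/\eta_r)\sim\log N$.

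For the first assertion take $N=\lfloor1/(2\eta_r)\rfloor$. For the second, given $N$, take the least $r$ with $N\eta_r\le1/2$. Then $\log(1/\eta_{r-1})<\log 2N\le\log(1/\eta_r)$, and the two outer terms are asymptotic to each other. ∎

**Proof of Theorem 1.** The definition of $\gamma$ does not involve $T$, $t$ or the intensities. Changing the rate constants changes $u$ and $v$ by $O(k)$, which does not affect $\gamma$ by (4). This proves (a).

Suppose that $1-1/\beta<\gamma$. By (4) and (8), there is $\varepsilon>0$ such that $\mathbb E[\bar W^\beta;w]\le e^{-\varepsilon k\log k}$ for all long words. There are at most $m^k$ words of length $k$. Hence $\mathbb E\bar W^\beta$ and the series in Lemma 2 are finite. If $1-1/\beta>\gamma$, the terms $\mathbb E[\bar W^\beta;w]$ in (8) are unbounded. This proves (b).

Lemma 2 now shows that the order is at least $\min(\gamma,1/2)$, and it gives both bounds when $\gamma>1/2$. When $\gamma\le1/2$, Proposition 3 with $\alpha=\gamma$ shows that the order is at most $\gamma$. ∎

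### A.3: Family trees

In this subsection the network is first order. Then $a_0(\zeta_i)=O(k)$, so
$$v_0=O(k),\qquad u=k\log k-\sum_i\log a_{j_i}(\zeta_{i-1})+O(k).\tag{9}$$
For a consumed vertex $x$ of a history $H$, let $h(x)$ be the number of consumed vertices in the subtree rooted at $x$. Put $U(H)=\sum_x\log h(x)$, and let $f(H)$ be the number of free reactions in $H$.

**Lemma 4.** *Admissible words and admissible histories have the same count vectors. Among those with a given count vector of total $k\ge1$,*
$$\min_wu(w)=\min_HU(H)+O(k).$$

**Proof.** Count the ways of firing the given reactions one at a time, specifying at each step which individual molecule is consumed. A word $w$ accounts for $\prod_i a_{j_i}(\zeta_{i-1})/c_{j_i}$ of these ways.

A history accounts for as many ways as there are orderings of its consumed vertices in which ancestors come first. By the hook length formula for forests [9], this number is $k!/\prod_xh(x)$. Therefore
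$$\sum_w\prod_i\frac{a_{j_i}(\zeta_{i-1})}{c_{j_i}}=k!\sum_He^{-U(H)}.$$
The left side has at most $m^k$ terms. A history has $O(k)$ vertices and is determined by listing their fates in depth first order, so the right side has at most $e^{O(k)}$ terms. The largest terms on the two sides thus agree up to a factor $e^{O(k)}$. Now apply (3) and (9). ∎

To *insert* a pump at a molecule $x$ of its species, we put the pump in the place of $x$ and attach the old subtree of $x$ at the marked survivor. This leaves the observed survivors unchanged. The count vector of a pump is nonzero and satisfies $\kappa''=-B^{-1}A\kappa'$, so $f(\Pi)\ge1$.

**Lemma 5.** *For every pump $\Pi$ there are admissible words $w_r$, of length $\Theta(r)$, with*
$$u(w_r)\le s(\Pi)\,r\log r+O(r),\qquad v(w_r)=f(\Pi)\,r\log r+O(r).$$

**Proof.** Insert $r$ consecutive copies of $\Pi$ at a molecule of a fixed admissible history. The result has $rf(\Pi)+O(1)$ free reactions. The function $h$ is bounded independently of $r$, except at the $rs(\Pi)$ spine reactions and at the ancestors of the insertion point, where it is $O(r)$. Apply Lemma 4 and (9). ∎

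**Lemma 6.** *If $\ell=0$, admissible histories have bounded size. If $0<\ell<\infty$, then $\ell$ is attained, and every admissible history with $k\ge1$ reactions satisfies*
$$U(H)\ge\frac{f(H)}\ell\log k-O(k).$$

**Proof.** The *type* of a vertex is its species together with the number of observed survivors in its subtree. There are at most $D=(n+1)(1+\sum_iy_i)$ types. If $x'$ is a proper descendant of $x$ of the same type, then the subtree of $x$, cut off at $x'$, is a pump. A history without such a pair has depth at most $D$, and hence bounded size. This settles the case $\ell=0$.

Let $0<\ell<\infty$. Call a species *recurrent* if there is a pump at it. We claim that
$$\text{no pump contains a molecule of a recurrent species off its spine.}\tag{10}$$
Otherwise, repeated insertion at that molecule would increase $f$ without bound while leaving $s$ unchanged.

The *core* of $H$ is the set of vertices that have a proper descendant of a recurrent species. Let $b(H)$ be its size. We first show that
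$$f(H)\le\ell\,b(H)+O(1).\tag{11}$$
If $H$ contains a pair $x,x'$ as above, with pump $\Pi$, replace the subtree of $x$ by that of $x'$. The new history is admissible and smaller. The operation lowers $f$ by $f(\Pi)\le\ell s(\Pi)$. It lowers $b$ by at least $s(\Pi)$, because the deleted spine vertices belonged to the core and no vertex joins the core. Repeating until the history has bounded size proves (11).

We next show that the core has boundedly many leaves. It is closed under taking ancestors. Call a core vertex a *fork* if it has at least two children in the core. Suppose that a fork $x$ had a fork $x'$ of the same type as a proper descendant. The pump from $x$ to $x'$ would contain, off its spine, the whole subtree of a core child of $x$. This contradicts (10).

Hence every downward path contains at most $D$ forks. The number of roots and the number of children of a vertex are bounded, so the core is a disjoint union of $O(1)$ downward paths. On such a path with $b_i$ vertices, $\prod h(x)\ge b_i!\ge k^{b_i}e^{-k}$. Thus $U(H)\ge b(H)\log k-O(k)$, and (11) gives the stated bound.

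It remains to show that $\ell$ is attained. If two consumed vertices on the spine of a pump have the same species, the pump splits into two smaller pumps whose values of $f$ and $s$ add. One of them has a ratio at least as large, so it suffices to consider $s\le n+1$. The subtrees off the spine have no observed survivors. A repeated species on a downward path in one of them would therefore be recurrent, contrary to (10). These subtrees thus have bounded depth, and only finitely many pumps remain. ∎

**Proof of Theorem 2.** Lemma 5 gives $\gamma\le1/\ell$. Lemmas 4 and 6, together with (4) and (9), give $\gamma\ge1/\ell$. Theorem 1 then gives the upper bound on the error, and also the lower bound when $\ell<2$. When $\ell\ge2$, apply the second part of Proposition 3 to the words of Lemma 5, using pumps whose ratio $f/s$ approaches $\ell$. ∎

## Appendix B: Proofs for the Choices within the Algorithm

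### B.1: Free channels

**Proof of Theorem 3.** Identify *in* with *out*. The stoichiometric matrix is the incidence matrix of the resulting connected graph, with one row removed. The possible slaved sets are therefore its spanning trees.

(a) Suppose that a choice has $\ell\le L$. For $x\ne\mathrm{out}$, let $d(x)$ be the largest number of free edges on a path from *in* to $x$, and put $d(\mathrm{out})=L$. Every such path extends to a pathway. By Corollary 1, $d$ is therefore at most $L$, nondecreasing along edges, and strictly increasing along free edges. The edges inside a level are thus slaved, and contain no cycle.

Conversely, given $d$, the edges inside levels form a forest in which *in* and *out* lie in different components. It remains a forest after they are identified, so it extends to a spanning tree. With this tree slaved, every free edge increases $d$. Hence $\ell\le L$.

(b) Let $\mathcal U$ consist of *in* and the species reached from it by exactly one path. Let $\mathcal V$ consist of *out* and the species that reach it by exactly one path. The junctions are the vertices outside $\mathcal U\cup\mathcal V$.

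Each species in $\mathcal U$ has exactly one incoming edge, and this edge comes from $\mathcal U$. So $\mathcal U$ is closed under predecessors and induces a tree. Likewise, $\mathcal V$ is closed under successors and induces a tree.

For any labeling as in (a), all paths from *in* to a vertex of level $0$ stay in level $0$, which is a forest. Together with the symmetric argument, this gives
$$\{d=0\}\subseteq\mathcal U,\qquad\{d=L\}\subseteq\mathcal V.\tag{12}$$
If $\ell^*\le2$, the junctions therefore lie in level $1$ and induce a forest. Conversely, if they induce a forest, put $d=0$ on $\mathcal U$, $d=2$ on $\mathcal V\setminus\mathcal U$, and $d=1$ on the junctions. This labeling satisfies (a).

(c) The question is whether $\ell^*\le3$, which is in NP by (a). It is NP-complete to decide whether the vertices of a graph $G$ can be partitioned into two induced forests [14]. We may assume that $G$ has no isolated vertices.

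Introduce a species $X_v$ for each vertex $v$, species $B_e,C_e$ for each edge $e$, and two further species $S_*,S^*$. For every edge $e$ and each of its endpoints $v$, include the channels
$$\mathrm{in}\to B_e,\quad \mathrm{in}\to S_*\to B_e,\quad B_e\to X_v\to C_e,\quad C_e\to\mathrm{out},\quad C_e\to S^*\to\mathrm{out},$$
keeping one copy of each.

Suppose that there is a labeling with $L=3$. By (12),
$$1\le d(B_e)\le d(X_v)\le d(C_e)\le2.$$
A cycle of $G$ whose vertices all have label $1$ would give a cycle in level $1$ through the $B_e$. A cycle with all labels $2$ would give one in level $2$ through the $C_e$. So the labels partition $G$ into two induced forests.

Conversely, given such a partition, use it to label the $X_v$ by $1$ and $2$. Give $S_*,B_e,C_e,S^*$ the labels $0,1,2,3$ respectively. Levels $1$ and $2$ are then subdivided forests with some pendant and isolated vertices added. Levels $0$ and $3$ are single edges. Hence $\ell^*\le3$. ∎

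### B.2: Resampling and tuning

**Proof of Proposition 1.** Fix a pump $\Pi$, and let $\kappa_r$ be the count vector of the word $w_r$ in Lemma 5. By (6), (7) and (9),
$$g(\kappa_r)=e^{-f(\Pi)r\log r+O(r)},\qquad\rho(\kappa_r)\ge\mathbb E[\bar W;\Gamma_{w_r}]\ge e^{-s(\Pi)r\log r-O(r)}.$$
Take the least $r$ with $Ng(\kappa_r)\le1/2$, so that $f(\Pi)\,r\log r\sim\log N$. With probability at least $1/2$, no particle has counts $\kappa_r$. In that case
$$\|\hat\rho-\rho\|\ge\rho(\kappa_r)\ge N^{-s(\Pi)/f(\Pi)-o(1)}.$$
Now let $f(\Pi)/s(\Pi)$ approach $\ell$. ∎

**Proof of Proposition 2.** Molecules arrive according to a Poisson process and evolve independently. Hence the $Z_i(T)$ and the degradation counts $D_i$ are independent Poisson variables. A molecule that is present in $S_i$, or was degraded from $S_i$, has undergone $i$ free reactions. Given $O$, we therefore have
$$\Sigma=\sum_i i(y_i+D_i).$$
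Let $m_\Lambda$ be its conditional mean, and let $\xi_0,\dots,\xi_N$ be independent standard normal variables. Then $(\Sigma-m_\Lambda)/\sqrt{m_\Lambda}$ converges in law to $\sqrt F\xi_0$.

The drawn totals are independent Poisson variables with a common mean $M$. Any sequence $\Lambda\to\infty$ has a subsequence along which $(M-m_\Lambda)/\sqrt{m_\Lambda}\to b\in[-\infty,\infty]$. Standardized in the same way as $\Sigma$, the draws converge jointly to $b+\xi_1,\dots,b+\xi_N$. For infinite $b$, this means divergence in probability, which follows from Chebyshev's inequality.

The Kolmogorov distance is at least the conditional mass above the largest draw. It is also at least the mass below the smallest draw. Use the first bound if $b\le0$ and the second if $b>0$. By the symmetry of the normal law,
$$\liminf_{\Lambda\to\infty}e(\Lambda,N)\ge P\Big\{\sqrt F\xi_0>\max_{1\le i\le N}\xi_i\Big\}\ge\frac12P\Big\{\xi_0>\sqrt{2\log(2N)/F}\Big\}.$$
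The last expression is $N^{-1/F+o(1)}$. ∎

### B.3: Other distributions of the counts

**Proof of Theorem 4.** (a) For each species $S$, define the formal series
$$\Phi_S(\xi)=\sum\frac{\xi^k}{\prod_xh(x)},$$
summed over all family trees with root of species $S$, where $k$ is the number of reactions. A consumed root has $h=k$. Therefore, as in [10],
$$\Phi_S(0)=1,\qquad\Phi_S'=\sum_{j\text{ consuming }S}\ \prod_{S'\text{ a product of }j}\Phi_{S'},$$
with products counted with multiplicity.

Group the species into classes whose members can give rise to one another. The network is not autocatalytic, so each product on the right has at most one factor from the class of $S$. Treat the classes in order, beginning with those furthest downstream. By induction, each class satisfies a linear differential system with entire coefficients and an entire forcing term. Thus every $\Phi_S$ is entire.

The series $\sum_H\xi^ke^{-U(H)}$ over all histories is a finite product of these functions, so it is also entire. It follows that $\min_HU(H)/k\to\infty$ as $k\to\infty$. By Lemma 4, $u(w)/k\to\infty$ uniformly over admissible words.

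For geometric free counts, $g(\kappa)=e^{O(k)}$. By (5) and (9), we have $\bar W\le e^{-u(w)+O(k)}$ on paths with word $w$. This bound decays faster than every exponential in $k$. Hence $\bar W$ is bounded, and the series in Lemma 2 converges for $\beta=2$. Lemma 2 gives both bounds on the error.

(b) Use the words $w_r$ of Example 3, and put $\eta_r=Q(\Gamma_{w_r})>0$. Since $g\le1$, equations (2) and (7) give
$$\eta_r\le e^{-r\log r+O(r)},\qquad\bar W\ge e^{-O(r)}/\eta_r\ \text{ on }\Gamma_{w_r}.$$
For $N=\lfloor1/(2\eta_r)\rfloor$ we have $r=o(\log N)$. Thus $\bar W\ge N^{1-o(1)}$ on $\Gamma_{w_r}$, and Lemma 3 gives $\mathrm{TVE}(N)\ge N^{-o(1)}$ along this sequence. The order is therefore zero. ∎
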